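# A SHORT PROOF OF STRONG CONVERGENCE FOR A HALPERN–TSENG ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Pham combined the methods of Halpern and Tseng to find a common solution of a Lipschitz monotone variational inequality and a nonexpansive fixed point problem in a real Hilbert space. They showed that, if a common solution exists and the parameters obey suitable control conditions, the iterates converge strongly to the solution nearest to the anchor. We give a short, self-contained proof of this theorem under the same hypotheses. The idea is to expand the squared error exactly and keep the terms that measure distance to the anchor. The proof needs no preliminary bound on the iterates, no case distinction, no estimate of $x_{n+1}-x_n$ and no theory of maximal monotone operators.

**Keywords.** Halpern iteration; Tseng's method; Monotone mapping; Nonexpansive mapping; Strong convergence.

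**2010 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Fix a real Hilbert space $\mathscr H$ and a nonempty closed convex set $C\subseteq\mathscr H$. For mappings $A:C\to\mathscr H$ and $S:C\to C$, write

$$\mathrm{VI}(C,A)=\{p\in C:\langle Ap,v-p\rangle\ge0\ \text{ for all }v\in C\},\qquad \mathrm{Fix}(S)=\{p\in C:Sp=p\}.$$

We consider the problem of finding a point of

$$\Omega:=\mathrm{Fix}(S)\cap\mathrm{VI}(C,A),\tag{1.1}$$

where $S$ is nonexpansive, $A$ is monotone and $k$-Lipschitz continuous, and $\Omega\neq\emptyset$.

For inverse strongly monotone $A$, Takahashi and Toyoda [11] gave a weakly convergent method. Iiduka and Takahashi [6] obtained strong convergence by adding an anchor $u$ in the manner of Halpern [4]. For Lipschitz monotone $A$, Nadezhkina and Takahashi [9] and Zeng and Yao [18] used extragradient steps, and Wang and Xu [14] used the step of Tseng [12]. The strong convergence theorem of [18] assumes that $x_{n+1}-x_n\to0$. Wang and Pham [13] avoided this assumption with the update

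$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n,$$

where $z_n$ is obtained from $x_n$ by a Tseng step of size $\lambda_n$; see (3.1). They proved that $x_n\to z:=P_\Omega u$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n$ and $k\lambda_n$ stay in a compact subset of $(0,1)$.

Their proof first bounds the iterates. It then derives, for $s_n=\|x_n-z\|^2$, an inequality of the type

$$s_{n+1}\le(1-\alpha_n)s_n+2\alpha_n\langle u-z,x_{n+1}-z\rangle-c_n,\tag{1.2}$$

where $c_n\ge 0$ is a residual. Two cases follow, one settled by a lemma of Xu [16] and the other by a lemma of Maingé [7]. Weak cluster points are identified by the demiclosedness principle and the maximal monotonicity of $A+N_C$, where $N_C$ is the normal cone.

There are known ways to shorten such arguments. The case analysis can be moved into a lemma on real sequences, as in Saejung and Yotkaew [10], He and Yang [5] and, recently, Barros et al. [2, Lemma 3.1]. It can also be moved into a general convergence theorem, such as that of Aoyama, Kimura and Kohsaka [1]. A more economical device avoids the cases by estimating the upper limit of $2\langle u-z,x_{n+1}-z\rangle-c_n/\alpha_n$; we recall it from the work of Wang, Wang and Xu [15] on the proximal point algorithm. A proof along that line still bounds the iterates first, passes from $x_n$ to $x_{n+1}$ along a subsequence, and then applies the variational characterization of $P_\Omega u$.

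We borrow the division by $\alpha_n$, but do not start from (1.2). The exact formula for the squared norm of a convex combination gives instead

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\big(\operatorname{dist}(u,\Omega)^2-E_n\big).$$

Here $E_n$ is a sum of nonnegative terms: weighted squared distances to $u$, and residuals divided by $\alpha_n$. A bound on $E_n$ along a subsequence therefore gives at once boundedness, vanishing residuals, and a bound on the distance from $u$ to a weak cluster point. That point lies in $\Omega$, so $\liminf E_n\ge\operatorname{dist}(u,\Omega)^2$, and convergence follows. The three steps just listed are no longer needed.

The theorem is due to Wang and Pham, and the estimates of Tseng and Minty [8] that we reprove are classical. Comparing distances to the anchor by weak lower semicontinuity is familiar from Haugazeau-type methods [3]. Our contribution is the argument through $E_n$, which we have not seen elsewhere.

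Section 2 collects the elementary facts we need. Section 3 recalls the algorithm and proves the theorem.

## 2. Preliminaries and notation

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence, and $I$ is the identity. A mapping $B:C\to\mathscr H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in C$. It is *$k$-Lipschitz continuous* if $\|Bx-By\|\le k\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $k=1$.

We take the following Hilbert space facts for granted. Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and the norm is weakly lower semicontinuous. The nearest point projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,P_Cx-w\rangle\ge0\qquad(x\in\mathscr H,\ w\in C).\tag{2.1}$$

For $a,b,c\in\mathscr H$ and $\alpha+\beta+\gamma=1$, expanding inner products gives

$$\begin{aligned}\|\alpha a+\beta b+\gamma c\|^2={}&\alpha\|a\|^2+\beta\|b\|^2+\gamma\|c\|^2\\&-\alpha\beta\|a-b\|^2-\alpha\gamma\|a-c\|^2-\beta\gamma\|b-c\|^2.\end{aligned}\tag{2.2}$$

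Minty's argument [8] describes both parts of problem (1.1) at once.

**Lemma 2.1.** *Let $A:C\to\mathscr H$ be monotone and continuous, and let $S:C\to C$ be nonexpansive. Then $I-S$ is monotone, and a point $p\in C$ belongs to $\Omega$ if and only if*

$$\langle Aw,p-w\rangle\le0\quad\text{and}\quad\langle w-Sw,p-w\rangle\le0\qquad\text{for all }w\in C.\tag{2.3}$$

*In particular, $\Omega$ is closed and convex.*

*Proof.* The Cauchy–Schwarz inequality shows that $I-S$ is monotone. Moreover $\mathrm{Fix}(S)=\mathrm{VI}(C,I-S)$: one inclusion is trivial, and the other follows by testing with $v=Sp$.

Let $B$ be $A$ or $I-S$. If $p\in\mathrm{VI}(C,B)$, then $\langle Bw,p-w\rangle\le\langle Bp,p-w\rangle\le0$ for all $w\in C$. Conversely, suppose that $\langle Bw,p-w\rangle\le0$ for all $w\in C$. Taking $w=p+t(v-p)$ with $v\in C$ and $0<t\le1$ gives $\langle Bw,v-p\rangle\ge0$. Letting $t\to0$ shows that $p\in\mathrm{VI}(C,B)$. □

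## 3. The strong convergence theorem

Let $A:C\to\mathscr H$ be monotone and $k$-Lipschitz continuous with $k>0$, and let $S:C\to C$ be nonexpansive. Take $u,x_0\in C$, step sizes $\lambda_n\in(0,1/k)$, and weights $\alpha_n,\beta_n,\gamma_n\in(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$. The algorithm of [13] is

$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=P_C\big(y_n-\lambda_n(Ay_n-Ax_n)\big),\\ x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSz_n.\end{cases}\tag{3.1}$$

All these points lie in $C$. Put $e_n=\lambda_n(Ay_n-Ax_n)$ and $\mu_n=1-k^2\lambda_n^2>0$. Since $z_n=P_C(y_n-e_n)$ and $y_n\in C$,

$$\|z_n-y_n\|\le\|e_n\|\le k\lambda_n\|x_n-y_n\|\le\|x_n-y_n\|.\tag{3.2}$$

We begin with the basic estimates for Tseng's step [12].

**Lemma 3.1.** *For all $w\in C$ and $z\in\mathrm{VI}(C,A)$,*

$$\lambda_n\langle Aw,y_n-w\rangle\le\langle x_n-y_n+e_n,\,y_n-w\rangle,\tag{3.3}$$

$$\|z_n-z\|^2\le\|x_n-z\|^2-\mu_n\|x_n-y_n\|^2.\tag{3.4}$$

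*Proof.* To obtain (3.3), add the inequalities

$$\langle x_n-\lambda_nAx_n-y_n,\,y_n-w\rangle\ge0,\qquad\lambda_n\langle Ay_n-Aw,\,y_n-w\rangle\ge0,$$

which come from (2.1) and monotonicity. Next,

$$\begin{aligned}\|z_n-z\|^2&\le\|y_n-e_n-z\|^2\\&=\|x_n-z\|^2-\|x_n-y_n\|^2+\|e_n\|^2-2\langle x_n-y_n+e_n,\,y_n-z\rangle.\end{aligned}$$

By (3.3), the last inner product is at least $\lambda_n\langle Az,y_n-z\rangle\ge0$. Now (3.2) gives (3.4). □

**Theorem 3.1** (Wang and Pham [13, Theorem 3.1]). *In the setting above, assume that $\Omega\ne\emptyset$ and that*

(i) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

(ii) $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

(iii) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<1/k$.

*Then the sequence $\{x_n\}$ defined by (3.1) converges strongly to $P_\Omega u$.*

*Proof.* By (i)–(iii), the sequences $\beta_n,\gamma_n,\lambda_n,\mu_n$ are bounded away from zero. Hence

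$$\frac{\alpha_n}{\beta_n\gamma_n}\to0,\qquad\frac{\alpha_n}{\gamma_n\mu_n\lambda_n^2}\to0.\tag{3.5}$$

Put $z=P_\Omega u$, $d=\|u-z\|$ and $s_n=\|x_n-z\|^2$. Apply (2.2) to $u-z$, $x_n-z$ and $Sz_n-z$. Using $\|Sz_n-z\|\le\|z_n-z\|$ and (3.4), we get

$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_n(d^2-E_n),\tag{3.6}$$

where

$$E_n=\beta_n\|x_n-u\|^2+\gamma_n\|Sz_n-u\|^2+\frac{\beta_n\gamma_n}{\alpha_n}\|x_n-Sz_n\|^2+\frac{\gamma_n\mu_n}{\alpha_n}\|x_n-y_n\|^2.$$

We claim that $\liminf_nE_n\ge d^2$. Since $E_n\ge0$, it suffices to show that $r\ge d$ whenever $r\ge0$ and $E_n\le r^2$ along a subsequence. In the proof of the claim, all limits are taken along that subsequence.

The last two terms of $E_n$, together with (3.5), give

$$\|x_n-Sz_n\|\to0,\qquad\|x_n-y_n\|/\lambda_n\to0.$$

As $\lambda_n<1/k$, it follows from (3.2) that $y_n$, $z_n$ and $Sz_n$ all differ from $x_n$ by vectors tending to zero. The first two terms of $E_n$ show that at least one of $x_n$ and $Sz_n$ lies within $r/\sqrt{1-\alpha_n}$ of $u$. Hence $\limsup\|x_n-u\|\le r$. After passing to a further subsequence, $x_n$, $y_n$ and $z_n$ converge weakly to a point $p\in C$ with $\|p-u\|\le r$.

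Fix $w\in C$. By (3.3), (3.2) and the monotonicity of $I-S$,

$$\begin{aligned}\langle Aw,\,y_n-w\rangle&\le2\lambda_n^{-1}\|x_n-y_n\|\,\|y_n-w\|\to0,\\ \langle w-Sw,\,z_n-w\rangle&\le\langle z_n-Sz_n,\,z_n-w\rangle\to0.\end{aligned}$$

In the limit these become (2.3), so $p\in\Omega$. Therefore $d\le\|p-u\|\le r$, which proves the claim.

Now let $\varepsilon>0$, and choose $N$ such that $d^2-E_n\le\varepsilon$ for all $n\ge N$. For these $n$, (3.6) gives $s_{n+1}-\varepsilon\le(1-\alpha_n)(s_n-\varepsilon)$. Thus

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{j=N}^{n}(1-\alpha_j)\to0,$$

because $\sum_j\alpha_j=\infty$. So $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to z$. □

**Remark 3.1.** Conditions (i) and (iii) were used only to obtain (3.5). The theorem therefore remains true under (ii) and (3.5), with the rest of the setting unchanged. This allows $\beta_n$ and $\lambda_n$ to tend to zero, for example

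$$\alpha_n=(n+3)^{-1},\qquad\beta_n=(n+3)^{-1/2},\qquad\lambda_n=k^{-1}(n+3)^{-1/4}.$$

For earlier work on relaxing the control conditions of generalized Halpern iterations, see Yu and Wang [17].
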